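\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\col}{col}
\allowdisplaybreaks

\title{Private Sequential Function Computation\\ with Partially Replicated Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user wants to apply $K$ public linear functions to many inputs, each function once, in an order that must stay hidden from each of $N\ge2$ non-colluding servers. Tahmasebi and Maddah-Ali introduced this problem for servers that can evaluate every function. We ask how much of that replication is needed. We keep their model, with large random invertible matrices and privacy against a server that knows all of them, but each function may be queried only at a prescribed set of hosts.

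We show that the cost of privacy is governed by Hall's marriage condition. Unless two functions have the same single host, the optimal number of extra queries per input lies between $\max(\Delta^*/2,\Delta^*-2)$ and $\Delta^*$, where $\Delta^*$ is an explicit weighted average of Hall deficiencies. It equals $\Delta^*$ if no two functions have exactly one common host. Without this condition it can be smaller, because true dependencies among queries can be hidden among decoys. If two functions do have the same single host, the cost is at least $2(K-2)!$. Finally, a placement has the same capacity as full replication if and only if the functions that are not hosted everywhere can be matched to distinct hosts.
\end{abstract}

\section{Introduction}

Information-theoretic privacy in outsourced computation usually rests on replication. Several servers offer the same service, and the user divides a request so that no single part reveals it. When the service is multiplication by a large matrix, every replica is expensive, so it matters which replicas privacy really requires.

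In \emph{private information retrieval} (PIR) \cite{chor,sunjafar}, the user hides the index of a file. In \emph{private function retrieval} \cite{pc,pfr}, it hides a linear combination of files. Partial replication has been studied for PIR under the name of graph-based storage \cite{raviv,banawan,jia}. For instance, Jia and Jafar \cite{jia} express the asymptotic capacity with three copies per file through a 2-matching in a graph on the servers.

\emph{Private sequential function computation} was introduced by Tahmasebi and Maddah-Ali \cite{tm}, which is the closest earlier work. Here the secret is the order in which $K$ linear functions are composed, and the cost is the number of matrix--vector products requested from $N$ servers. They proved that the capacity lies between $(1-\frac1N)/(1-\frac1{\max(K,N)})$ and $1$, and conjectured that the first value is correct. A sequel \cite{tm2} considers linear combinations of compositions and colluding servers. In both models, any function may be requested from any server.

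The scheme of \cite{tm} uses this freedom unevenly. For $K>N$, it evaluates $N$ of the functions at one server each, and the others at all servers. Is this pattern forced? What is lost if, say, each function has only three copies? In this paper, we ask for the cost of hiding the order under an \emph{arbitrary placement} of the functions. The matrices remain public: the placement limits what a server can be asked, and not what it knows.

We characterize the placements that lose nothing, and find that the uneven pattern is indeed forced. For every placement in which no two functions have the same single host, we determine the capacity within a factor $1+2/K$. We determine it exactly when no two functions have exactly one common host. When two functions have the same single host, we show that the cost is factorial in $K$.

The difficulty is that privacy does not require the inputs of a server to be independent. The user may expose a true piece of the composition and surround it with false pieces, and we give a placement where this improves on our general scheme. The converse must therefore limit the benefit of such decoys in arbitrary adaptive, nonlinear schemes. It has two ingredients.
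\begin{itemize}
\item Each server can compute a \emph{closure} of its queries, which recovers intermediate vectors that connect them. The construction adapts Hrushovski's predimension and self-sufficient closure \cite{hrushovski}. Related counts of linear configurations under random invertible matrices appear in \cite{eps}.
\item A dependency leading \emph{into the first function} of the composition is necessarily false. Since no server knows which function is first, such dependencies must on average be numerous enough to account for the true ones. We charge them to the extra queries.
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} contains examples, including the decoy scheme. The general scheme is described in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:ach}. Section~\ref{sec:converse} proves the converse, Section~\ref{sec:lossless} derives its consequences for replication, and Section~\ref{sec:conclusion} lists open problems.

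\textit{Notation: We write $[a:b]=\{a,\ldots,b\}$ and $x^+=\max(x,0)$. The field $\F$ is any finite field, and $q=|\F|$. The column space of $X$ is $\col(X)$. Subspaces are called independent if their sum is direct. Sequences of functions are always listed in the order of application.}

\section{Problem Statement}\label{sec:model}

Let $K,N\ge2$. The basic functions $F_1,\ldots,F_K$ are uniform invertible $L\times L$ matrices over $\F$. The user holds a uniform matrix $W\in\F^{L\times M}$ whose columns are the inputs, a uniform permutation $\Sigma$ of $[1:K]$, and private randomness $\Omega$. All of these are independent. The user wants $F_{\Sigma_K}\cdots F_{\Sigma_1}W$, and it has access to the functions only through queries.

\begin{definition}
A \emph{placement} is a list $\Gamma=(\Gamma_1,\ldots,\Gamma_K)$ of nonempty subsets of $[1:N]$. The servers in $\Gamma_k$ are the \emph{hosts} of function $k$, and $h_k=|\Gamma_k|$. \emph{Full replication} means that $h_k=N$ for all $k$.
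\end{definition}

A query is a triple $(n,x,k)$ with $n\in\Gamma_k$ and $x\in\F^L$, to which server $n$ answers $F_kx$. A scheme asks $D$ queries and then produces an output. Each query, and the output, is an arbitrary function of $(W,\Sigma,\Omega)$ and the earlier answers. Let $\widetilde Q_n$ be the list of queries sent to server $n$, in order of arrival.

\begin{definition}
A pair $(M,D)$ is \emph{achievable} if there is a scheme with these parameters for every $L$, such that the following hold.
\begin{itemize}
\item{} [Correctness] The output is $F_{\Sigma_K}\cdots F_{\Sigma_1}W$ with probability tending to one as $L\to\infty$.
\item{} [Privacy] For all $n$ and $L$, the pair $(\widetilde Q_n,F_{1:K})$ is independent of $\Sigma$.
\end{itemize}
\end{definition}

\begin{definition}
The \emph{capacity} $C(\Gamma)$ is the supremum of $\lim_{M\to\infty}KM/D_M$ over sequences of achievable pairs $(M,D_M)$. The \emph{overhead} is $\Delta(\Gamma)=K/C(\Gamma)-K$.
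\end{definition}

\begin{remark}
The overhead counts queries per input beyond the $K$ that are used without privacy. The restriction $n\in\Gamma_k$ is our only change to the model of \cite{tm}.
\end{remark}

\section{Main Results}\label{sec:results}

A set of functions is \emph{matchable} if its members can be assigned distinct hosts. For $J\subseteq[1:K]$ and $h\ge1$, define
\[
\Gamma(J)=\bigcup_{k\in J}\Gamma_k,\qquad \df(J)=|J|-|\Gamma(J)|,\qquad
\cK_h=\{k:h_k\le h\},\qquad d_h=\max_{J\subseteq\cK_h}\df(J).
\]
Thus $d_h\ge0$ is the Hall deficiency of the functions with at most $h$ copies. In particular, $d_1>0$ exactly when two functions have the same single host. Put
\begin{equation}
\Delta^*=\sum_{h=2}^{\infty}\frac{d_h}{h(h-1)} .
\end{equation}
The weights sum to one, and $d_h=d_N$ for $h\ge N$.

\begin{theorem}\label{thm:main}
For every placement $\Gamma$, the following hold.
\begin{itemize}
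\item[(a)] If $d_1=0$, then $\max(\Delta^*/2,\ \Delta^*-2)\le\Delta(\Gamma)\le\Delta^*$.
\item[(b)] If $|\Gamma_a\cap\Gamma_b|\ne1$ for all $a\ne b$, then $\Delta(\Gamma)=\Delta^*$, that is, $C(\Gamma)=K/(K+\Delta^*)$.
\item[(c)] If $d_1>0$, then $2(K-2)!\le\Delta(\Gamma)\le 3\,K!$.
\end{itemize}
Each lower bound also holds for $D/M-K$, for every achievable pair $(M,D)$.
\end{theorem}

\begin{remark}
By (a), (c) and Hall's theorem, $C(\Gamma)=1$ if and only if $[1:K]$ is matchable.
\end{remark}

\begin{remark}
For full replication, (b) gives the overhead $(K-N)^+/(N-1)$. This is the value conjectured in \cite{tm}, and it is the benchmark for the next result.
\end{remark}

\begin{theorem}\label{thm:lossless}
A placement has the same capacity as full replication if and only if $\{k:h_k<N\}$ is matchable.
\end{theorem}

\begin{remark}
At most $N$ functions are matchable. Hence for $K\ge N$, the full capacity needs at least $N(K-N+1)$ copies in total. Up to relabeling, the only placement that attains it with so few copies is the one used by the scheme of \cite{tm}.
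\end{remark}

The hypothesis of Theorem~\ref{thm:main}(b) cannot be replaced by $d_1=0$.

\begin{theorem}\label{thm:decoy}
Let $K=4$, $N=3$, $\Gamma_1=\Gamma_2=\{1,3\}$ and $\Gamma_3=\Gamma_4=\{2,3\}$. Then $d_1=0$ and $\Delta^*=1$, but $\Delta(\Gamma)\le16/17$.
\end{theorem}

For many functions, we obtain the tradeoff between replication and rate. It has a jump at two copies per function. Let $\phi$ be the piecewise linear function on $[2,\infty)$ that interpolates $1/(h-1)$ at the integers.

\begin{corollary}\label{cor:tradeoff}
Fix $N$ and a real $t$ with $1\le t\le N$. As $K\to\infty$, the largest capacity among placements with $\sum_kh_k\le tK$ tends to $0$ if $t<2$, and to $1/(1+\phi(t))$ if $t\ge2$. For an integer $t\ge2$, the limit is $1-1/t$.
\end{corollary}

\section{Motivation and Examples}\label{sec:examples}

\begin{example}[$K=5$ and $N=3$]
Let $\Gamma_1=\Gamma_2=\Gamma_3=\{1,2\}$ and $\Gamma_4=\Gamma_5=\{1,2,3\}$. A single intermediate vector of a computation is uniform, so each server can safely see one such vector per input. We let servers $1,2,3$ evaluate $F_1,F_2,F_4$, respectively, in the clear.

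The other functions are masked, as in \cite{tm}. To get $F_3x$, the user sends $x+Z$ to one host and $Z$ to the other, for a fresh uniform $Z$. To get $F_5x$ and $F_5x'$, it sends $x+Z'$, $x'+Z'$ and $Z'$ to the three hosts. The overhead is $1+\frac12$. Here $d_2=1$ and $d_3=2$, so $\Delta^*=\frac32$. By Theorem~\ref{thm:main}(b), the scheme is optimal.
\end{example}

\begin{example}[$K=4$ and $N=3$; proof of Theorem~\ref{thm:decoy}]
For this placement, $d_1=0$ and $d_h=1$ for $h\ge2$, so $\Delta^*=1$.

Call $\{1,2\}$ and $\{3,4\}$ the two \emph{sides}. Their \emph{side servers} are $1$ and $2$, and server $3$ is the \emph{hub}. Write $\bar c$ for the other function on the side of $c$. There are eight \emph{crossing pairs}, meaning ordered pairs $(a,b)$ from different sides. Every order contains a crossing pair in consecutive positions. The user fixes one, say $(a^*,b^*)$. We will show this pair to the hub, together with decoys for the other seven.

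Divide $M=17M'$ inputs into $17$ equal streams.
\begin{itemize}
\item In the \emph{short stream}, the hub evaluates $F_{a^*}$ and then $F_{b^*}$. The other two functions are evaluated by their side servers. Nothing is masked.
\item There is a stream $(a,b,c)$ for each crossing pair $(a,b)$ and each $c\in\{a,b\}$. The side server of $c$ evaluates $F_c$ on a masked vector and $F_{\bar c}$ in the clear. One function of the opposite side goes to the hub and the other to its side server, both in the clear.
\end{itemize}
The scheme runs in $M'+3$ blocks. Input $m$ of each stream enters in block $m$ and advances one step per block. The two hub queries of the short stream count as one step. Any idle step is run on a fresh uniform vector.

The masks of a block are produced as follows. For each crossing pair $(a,b)\ne(a^*,b^*)$, draw a fresh uniform $Y$ and ask the hub for $F_aY$ and then $F_b(F_aY)$. Use $Y$ as the mask of stream $(a,b,a)$ and $F_aY$ as the mask of stream $(a,b,b)$. For the two streams $(a^*,b^*,c)$, use fresh masks $Z_c$ and ask the hub for $F_cZ_c$. The user knows the image of each mask, so the scheme is correct.

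We next make the function counts independent of the order. Consider one side, and let $c^*$ be its member of $\{a^*,b^*\}$. Eight streams are masked on the other side, and each gives the hub one function of this side. Choose $\bar c^*$ in one of them, and the smaller index in the remaining seven. Every block then consists of the following queries.
\[
\begin{array}{|c|l|c|}\hline
\text{server}&\text{queries}&\text{total}\\\hline
1&9\text{ for }F_1,\ 16\text{ for }F_2&25\\
2&9\text{ for }F_3,\ 16\text{ for }F_4&25\\
3&\text{two linked queries for each crossing pair}&16\\
3&8\text{ for }F_1,\ 1\text{ for }F_2,\ 8\text{ for }F_3,\ 1\text{ for }F_4&18\\\hline
\end{array}
\]
The linked queries are asked first, in a fixed order of the crossing pairs. The others follow, sorted by function index.

For privacy, fix the matrices and the order. A side server sees one clear vector per input, fresh vectors, and masked vectors. Its masks are independent and uniform, since each $Y$ is used once on each side. Its inputs are therefore independent and uniform. At the hub, the second input of the linked pair $(a,b)$ is $F_a$ times the first. Apart from these second inputs, the hub sees one clear vector per input and fresh vectors, and these are independent and uniform. No server's distribution depends on the order.

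Thus $D=84(M'+3)$, and $D/M-4\to16/17$. Other values of $M$ are handled by padding with random inputs. \qed
\end{example}

These decoys cost nothing because only the hub hosts both ends of a crossing pair. The converse will show that a second common host removes their advantage.

\section{The Achievable Scheme}\label{sec:scheme}

Assume that $d_1=0$. The pipeline and the masks below are those of \cite{tm}. The new element is the choice of the functions that are evaluated in the clear.

\subsection{Preliminaries}

We use two classical facts. By the deficiency form of Hall's theorem \cite{ore}, a largest matchable subset of $\cK_h$ has size $|\cK_h|-d_h$. Also, the matchable sets form a matroid \cite{ef}, so every matchable subset of $\cK_h$ extends to a largest one. Extending successively in $\cK_1\subseteq\cK_2\subseteq\cdots$, we obtain a matchable set $\cI$ with $|\cK_h\setminus\cI|=d_h$ for all $h$. Every $k\notin\cI$ has $h_k\ge2$, and
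\begin{equation}\label{eq:greedy}
\sum_{k\notin\cI}\frac1{h_k-1}=\sum_{k\notin\cI}\ \sum_{h\ge h_k}\frac1{h(h-1)}=\Delta^*.
\end{equation}
Fix distinct hosts for the members of $\cI$. Let $p=(N-1)!$, and divide the inputs into $M'=\lceil M/p\rceil$ batches of size $p$, padding with uniform vectors.

\subsection{Function Assignment}

There are $M'+K-1$ identical blocks. In a block, the assigned host of each $k\in\cI$ receives $p$ queries for $F_k$. For $k\notin\cI$, every host receives $p/(h_k-1)$ queries for $F_k$. The queries of a block are sorted by function index.

\subsection{Vector Assignment}

Let the order be $\sigma$. In block $m$, the function $k=\sigma_j$ is applied to the $p$ current vectors of batch $m-j+1$. If there is no such batch, $p$ fresh uniform vectors are used instead.

If $k\in\cI$, these vectors go unchanged to the assigned host. Otherwise, they are divided into groups of size $h_k-1$. For a group $x_1,\ldots,x_{h_k-1}$, the user draws a fresh uniform $Z$ and sends
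\[
x_1+Z,\ \ldots,\ x_{h_k-1}+Z,\ Z
\]
to the $h_k$ hosts, one vector each.

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}

\subsection{Proof of Feasibility and Correctness}

Subtracting $F_kZ$ from the other answers of a group gives every $F_kx_i$. By induction on the blocks, batch $i$ has passed through $\sigma_1,\ldots,\sigma_j$ at the end of block $i+j-1$. Hence all vectors are available when needed, and all outputs are known after the last block.

\subsection{Proof of Privacy}

Fix the matrices, the order and a server. Its list of function indices is predetermined. It is assigned at most one member of $\cI$. Its inputs for that function are fresh vectors or invertible images of distinct input vectors, so they are independent and uniform. Each of its remaining inputs contains a fresh mask that appears nowhere else in its list. Thus all its inputs are independent and uniform, whatever the order.

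\subsection{The Number of Queries}

By \eqref{eq:greedy}, $D=(M'+K-1)\,p\,(K+\Delta^*)$. Letting $M\to\infty$ gives $\Delta(\Gamma)\le\Delta^*$. This also covers (b), whose hypothesis implies $d_1=0$.

For (c), the user evaluates every composition of distinct functions on every input, following a fixed schedule. The queries do not depend on $\Sigma$, and there are $\sum_{j=1}^KK!/(K-j)!<3\,K!$ of them per input.

\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:converse}

Fix an achievable pair $(M,D)$ and its schemes. We will use finitely many numerical random variables, each bounded independently of $L$. Pass to a subsequence of $L$ along which their expectations converge, given each value of $\Sigma$. Write $\Eb$ for the limiting expectation. Events of vanishing probability do not affect $\Eb$.

Let $D_k$ be the number of queries for $F_k$. It is a sum of counts observed by single servers. By privacy, its expectation given $\Sigma=\sigma$ does not depend on $\sigma$. Define
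\[
r_k=\Eb[D_k]/M-1,\qquad\text{so that}\qquad \sum_kr_k=D/M-K.
\]

\subsection{Preliminaries}

Write $\sigma$ for the realized order. Let $G_k$ be the span of all vectors submitted for $F_k$. Put
\[
X_1=W,\qquad X_{j+1}=F_{\sigma_j}X_j,\qquad P_{\sigma_j}=\col(X_j).
\]

Fix $J\subseteq[1:K]$ with $\kappa=|J|\ge2$. A \emph{system} is a list $H=(H_k)_{k\in J}$ of subspaces of $\F^L$. Inclusions, sums and intersections of systems are taken componentwise. Two examples are $G=(G_k)_{k\in J}$ and $P=(P_k)_{k\in J}$. Define
\[
e(H)=\sum_{k\in J}\dim H_k,\qquad V(H)=\sum_{k\in J}(H_k+F_kH_k),\qquad \delta(H)=\dim V(H)-e(H).
\]
We have $V(H+H')=V(H)+V(H')$ and $V(H\cap H')\subseteq V(H)\cap V(H')$. Also $e(H+H')+e(H\cap H')=e(H)+e(H')$. Therefore
\begin{equation}\label{eq:submod}
\delta(H+H')+\delta(H\cap H')\le\delta(H)+\delta(H').
\end{equation}

\begin{lemma}\label{lem:good}
With probability tending to one as $L\to\infty$, the following hold.
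\begin{itemize}
\item[(a)] $W$ has rank $M$, and $\col(W),F_1G_1,\ldots,F_KG_K$ are independent subspaces.
\item[(b)] $P_k\subseteq G_k$ for all $k\in[1:K]$.
\item[(c)] $\delta(H)\ge\delta(G)$ for every system $H\supseteq G$ with $e(H)\le2D$.
\end{itemize}
\end{lemma}

\begin{proof}
The \emph{user's data} at a given time consist of $(W,\Sigma,\Omega)$ and the answers so far. Given these data, the matrices are independent, and each is uniform among the invertible matrices consistent with its answers. So if $F_k$ has been revealed on a subspace $A$ and $x\notin A$, then $F_kx$ is uniform on $\F^L\setminus F_kA$.

(a) The rank of $W$ is below $M$ with probability at most $Mq^{M-L}$. Consider a query whose input is outside the span of the earlier inputs for the same function. Its answer lies in the span of $W$ and all earlier answers with probability at most $q^{M+D}/(q^L-q^D)$. The answers to such queries form bases of the spaces $F_kG_k$, so a union bound proves (a).

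(b) If the claim fails, take the least $j$, and then the first column $x$ of $X_j$, with $x\notin G_{\sigma_j}$. The user's final data determine $X_1,\ldots,X_j$ successively. They therefore determine whether the claim fails, as well as $j$ and $x$. Condition on these data and on all matrices except $F_{\sigma_j}$. The corresponding column of the desired result is a fixed invertible image of $F_{\sigma_j}x$, so it is uniform on at least $q^L-q^D$ values. Thus (b) fails with probability at most the error probability plus $1/(q^L-q^D)$.

(c) Condition on the user's final data, which determine $G$ and $V(G)$. For a violating system $H$, put $s=e(H)-e(G)$ and $t=\dim V(H)-\dim V(G)$. Then $0\le t<s\le2D$ and $|V(H)|\le q^{4D}$.

Given $s$ and $t$, there are at most $q^{Lt}$ candidates $V$ for $V(H)$. For each, there are at most $(Kq^{4D})^s$ lists of $s$ pairs $(k,x)$ with $x\in V$ that extend bases of the $G_k$ to larger independent sets. Revealing the images $F_kx$ one by one, we see that they all lie in $V$ with probability at most $\big(q^{4D}/(q^L-q^{2D})\big)^s$. Since $t<s$, the union bound is $O(q^{-L})$.
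\end{proof}

Call the event in Lemma~\ref{lem:good} the \emph{good event}. By (a) and (b), $r_k\ge0$ for all $k$.

\begin{definition}
For $n\in\Gamma(J)$, let $G^n_k$ be the span of the vectors sent to server $n$ for $F_k$. Among the systems $H\supseteq G^n$ with $e(H)\le D$, minimize $\delta(H)$ and then $e(H)$, breaking ties by a fixed rule. The result $U^n$ is the \emph{closure} of server $n$.
\end{definition}

The closure is a function of $(\widetilde Q_n,F_{1:K})$. Its component $U^n_k$ may be nonzero even if $n\notin\Gamma_k$.

\begin{lemma}\label{lem:closure}
On the good event, $U^n\subseteq G$, and $\delta(H)\ge\delta(U^n)$ whenever $U^n\subseteq H\subseteq G$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:good}(c) gives $\delta(U^n+G)\ge\delta(G)$. By \eqref{eq:submod}, $\delta(U^n\cap G)\le\delta(U^n)$. Since $U^n\cap G$ contains $G^n$, minimality forces $U^n\cap G=U^n$. The second claim follows from $e(H)\le e(G)\le D$.
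\end{proof}

From now on, we condition on $\{\Sigma_1,\ldots,\Sigma_\kappa\}=J$. Then $\sigma_1\cdots\sigma_\kappa$ is a uniform ordering of $J$. We write $b=\sigma_1$ for the first function.

A \emph{word} is a sequence $w=w_1\cdots w_\ell$ of $\ell\ge2$ distinct members of $J$. A \emph{$w$-path} in $H$ is a sequence $x_1,\ldots,x_\ell$ with $x_i\in H_{w_i}$ for all $i$ and $x_{i+1}=F_{w_i}x_i$ for $i<\ell$. The last vectors of all such paths form a subspace $T_w(H)$. Put
\[
\tau=\sum_{a\in J\setminus\{b\}}\dim T_{ab}(G).
\]

\begin{lemma}\label{lem:basis}
On the good event, $\tau\le\dim G_b-M$. Moreover, there is a linearly independent set $\cE$ of $\tau$ vectors, each $x\in\cE$ labeled by a word $w(x)$ ending in $b$, with the following property. For every word $w$ ending in $b$, the set $\{x\in\cE: w\text{ is a suffix of }w(x)\}$ is a basis of $T_w(G)$.
\end{lemma}

\begin{proof}
Let $w=w_1\cdots w_\ell$ end in $b$, and let $c\in J$ not occur in $w$. Then
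\[
T_{cw}(G)\subseteq T_w(G)\cap F_{w_{\ell-1}}\cdots F_{w_1}(F_cG_c).
\]
By Lemma~\ref{lem:good}(a), these subspaces are independent as $c$ varies. Proceed from the longest words to the shortest. At $w$, extend the union of the bases of the spaces $T_{cw}(G)$ to a basis of $T_w(G)$, and label the new vectors by $w$.

Finally, the spaces $T_{ab}(G)\subseteq F_aG_a$ and $P_b=\col(W)$ are independent, and all lie in $G_b$. So the chosen vectors are independent, there are $\tau$ of them, and $\tau+M\le\dim G_b$.
\end{proof}

\subsection{True and False Links}

A word is a \emph{link} of server $n$ if $n$ hosts its first and last letters and none of the others. Let $c_w=1$ for words of length two, and $c_w=\frac12$ for longer words. Define
\[
\gamma_n=\sum_{\substack{w\text{ a link of }n\\ w=\sigma_i\sigma_{i+1}\cdots\sigma_j\text{ for some }i<j}}\dim T_w(U^n),
\qquad \gamma=\sum_n\gamma_n,\qquad
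\beta=\sum_n\sum_{\substack{w\text{ a link of }n\\ w\text{ ends in }b}}c_w\dim T_w(U^n).
\]
The paths counted by $\gamma$ agree with the order. Those counted by $\beta$ cannot agree with it.

\begin{lemma}\label{lem:privacy}
$\Eb[\gamma]\le\Eb[\beta]$.
\end{lemma}

\begin{proof}
For fixed $n$ and $w$, privacy makes $\dim T_w(U^n)$ independent of $\Sigma$. A word of length $\ell$ occupies consecutive positions with probability $(\kappa-\ell+1)!/\kappa!$. This equals $1/\kappa$ if $\ell=2$, and is at most $1/(2\kappa)$ if $\ell\ge3$. The word ends in $\sigma_1$ with probability $1/\kappa$. The inequality thus holds term by term.
\end{proof}

The rest of this subsection is linear algebra on the good event. For a system $H$, define
\begin{align*}
B(H)&=H_b\cap\Big(\sum_{k\ne b}H_k+\sum_kF_kH_k\Big),\\
R(H)&=\Big\{(u_k,v_k)_{k\in J}:\ u_k,v_k\in H_k,\ u_b=0,\ \sum_ku_k=\sum_kF_kv_k\Big\}.
\end{align*}
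Both spaces grow with $H$. By rank--nullity, the sum in parentheses has dimension $2e(H)-\dim H_b-\dim R(H)$. Adding $H_b$ to that sum gives $V(H)$, so
\begin{equation}\label{eq:delta}
\delta(H)=e(H)-\dim R(H)-\dim B(H).
\end{equation}

Fix $n\in\Gamma(J)$, and for $j\in[1:\kappa]$ let $S_j=\{y\in\F^M:X_jy\in U^n_{\sigma_j}\}$. Any $y_1,\ldots,y_{\kappa-1}\in\F^M$ give an element of $R(P)$, namely
\[
v_{\sigma_j}=X_jy_j,\quad u_{\sigma_{j+1}}=X_{j+1}y_j\quad(j<\kappa),\qquad u_{\sigma_1}=v_{\sigma_\kappa}=0.
\]
This map is injective. Its value lies in $R(U^n)$ exactly when $y_j\in S_j\cap S_{j+1}$ for all $j$. Hence every system $H\supseteq U^n+P$ satisfies
\begin{equation}\label{eq:relations}
\dim R(H)-\dim R(U^n)\ge(\kappa-1)M-\sum_{j=1}^{\kappa-1}\dim(S_j\cap S_{j+1}).
\end{equation}
We also have, for $i<j$,
\begin{equation}\label{eq:chain}
\sum_{l=i}^{j-1}\dim(S_l\cap S_{l+1})-\sum_{l=i+1}^{j-1}\dim S_l
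\le\dim(S_i\cap\cdots\cap S_j)\le\dim T_{\sigma_i\cdots\sigma_j}(U^n).
\end{equation}
The first inequality follows by induction on $j$, since $S_i\cap\cdots\cap S_{j-1}$ and $S_{j-1}\cap S_j$ both lie in $S_{j-1}$. For the second, each $y$ in the intersection gives the path $X_iy,\ldots,X_jy$.

\begin{lemma}\label{lem:server}
On the good event, for each $n\in\Gamma(J)$ there is a subspace $B^n\supseteq B(U^n)$ that contains $T_w(G)$ for every link $w$ of $n$ ending in $b$, and satisfies
\begin{equation}\label{eq:server}
\dim B^n-\dim B(U^n)\le M+\gamma_n+\sum_{k\in J:\,n\in\Gamma_k}\big(\dim G_k-M-\dim U^n_k\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $H^0_k=G_k$ if $n\in\Gamma_k$, and $H^0_k=U^n_k+P_k$ otherwise. Starting from $H=H^0$, repeat the following step as long as possible: find $k\ne b$, $a\in J$ and $x\in(G_k\cap F_aH_a)\setminus H_k$, and add $x$ to $H_k$. A step raises $e$ by one. It also creates a new element of $R$, with $u_k=x$, $v_a=F_a^{-1}x$ and all other entries zero. Thus $e-\dim R$ never increases. Let $H\subseteq G$ be the final system, and set $B^n=B(H)$.

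Let $w$ be a link of $n$ ending in $b$, and let $x_1,\ldots,x_\ell$ be a $w$-path in $G$. Then $x_1\in G_{w_1}=H_{w_1}$. Since no further step is possible, $x_i\in H_{w_i}$ for all $i<\ell$. As $H_b=G_b$, it follows that $x_\ell\in B(H)$.

By Lemma~\ref{lem:closure}, $\delta(H)\ge\delta(U^n)$. Using \eqref{eq:delta} and then \eqref{eq:relations}, we get
\begin{align*}
\dim B^n-\dim B(U^n)&\le e(H^0)-e(U^n)-\big(\dim R(H^0)-\dim R(U^n)\big)\\
&\le M+\sum_{k\in J:\,n\in\Gamma_k}\big(\dim G_k-M-\dim U^n_k\big)\\
&\qquad+\Big[\sum_{j<\kappa}\dim(S_j\cap S_{j+1})-\sum_{j\le\kappa:\,n\notin\Gamma_{\sigma_j}}\dim S_j\Big].
\end{align*}
Here a position $j$ not hosted by $n$ contributes $M-\dim S_j$ to $e(H^0)-e(U^n)$.

Split the bracket at the positions hosted by $n$. Two successive hosted positions delimit a link, and \eqref{eq:chain} bounds the part between them by the corresponding term of $\gamma_n$. The parts before the first and after the last hosted position are nonpositive, since $\dim(S_j\cap S_{j+1})\le\min(\dim S_j,\dim S_{j+1})$. So the bracket is at most $\gamma_n$.
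\end{proof}

We now combine the servers. Put $m_a=|\Gamma_a\cap\Gamma_b|$ and
\[
\Theta=\sum_{k\in J}(h_k-1)(\dim G_k-M)-M\df(J).
\]

\begin{lemma}\label{lem:count}
On the good event, $\Theta+\gamma\ge0$ and $\beta\le h_b\tau$. If no two functions have exactly one common host, then also
\begin{equation}\label{eq:sharp}
\Theta+\gamma\ge\beta+\sum_{a\in J\setminus\{b\}}(m_a-2)^+\dim T_{ab}(G).
\end{equation}
\end{lemma}

\begin{proof}
Define the \emph{overlap} of subspaces $A_i$ as $\sum_i\dim A_i-\dim\sum_iA_i$. It is the dimension of the space of tuples $(x_i)$ with $x_i\in A_i$ and $\sum_ix_i=0$. It therefore cannot decrease when the subspaces are enlarged or more are included.

Let $\omega_k$ be the overlap of the spaces $U^n_k$, $n\in\Gamma_k$. Since $G^n\subseteq U^n\subseteq G$, their sum is $G_k$, and so $\sum_{n\in\Gamma_k}\dim U^n_k=\dim G_k+\omega_k$. Summing \eqref{eq:server} over $n\in\Gamma(J)$ and dropping nonnegative terms gives
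\begin{equation}\label{eq:summed}
\Theta+\gamma\ge\sum_{k\in J}\omega_k+\sum_{n\in\Gamma_b}\big(\dim B^n-\dim B(U^n)\big)\ge0.
\end{equation}

For $x\in\cE$, let $\mu(x)$ count the servers for which some suffix of $w(x)$ is a link. Each such server hosts $b$ and has exactly one such suffix. By Lemma~\ref{lem:basis} and $U^n\subseteq G$,
\[
\beta\le\sum_n\sum_{\substack{w\text{ a link of }n\\ w\text{ ends in }b}}\dim T_w(G)=\sum_{x\in\cE}\mu(x)\le h_b\tau .
\]

To prove \eqref{eq:sharp}, note that $\omega_b$ is at least the overlap of the spaces $B(U^n)$, $n\in\Gamma_b$. Since $B(U^n)\subseteq B^n$,
\begin{equation}\label{eq:atb}
\omega_b+\sum_{n\in\Gamma_b}\big(\dim B^n-\dim B(U^n)\big)
\ge\sum_{n\in\Gamma_b}\dim B^n-\dim\sum_{n\in\Gamma_b}B^n
\ge\sum_{x\in\cE}(\mu(x)-1)^+.
\end{equation}
The last step holds because $\cE$ is independent and, by Lemma~\ref{lem:server}, each $x$ lies in at least $\mu(x)$ of the spaces $B^n$.

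Suppose that $w(x)$ ends in $ab$. Write $\mu(x)=m_a+\mu'(x)$, where $\mu'(x)$ counts the servers whose link is longer than two. If $m_a\ge2$, then $(\mu(x)-1)^+=m_a-1+\mu'(x)$.

Otherwise $m_a=0$, and we claim that $\mu(x)\ne1$. Indeed, if a suffix $c\cdots b$ is a link of one server, then $c$ and $b$ have a second common host. The shortest suffix of length at least two that starts with a function of that host is a link of it. So in this case $(\mu(x)-1)^+\ge\mu'(x)/2$. Together, the two cases give
\begin{equation}\label{eq:mu}
\sum_{x\in\cE}(\mu(x)-1)^+\ge\sum_{a\ne b:\,m_a\ge2}(m_a-1)\dim T_{ab}(G)+\frac12\sum_{x\in\cE}\mu'(x).
\end{equation}
By Lemma~\ref{lem:basis}, the last term is at least the contribution to $\beta$ of the links longer than two.

Finally, let $a\ne b$ have $m_a\ge2$. The spaces $F_a^{-1}T_{ab}(U^n)\subseteq U^n_a$ all lie in $F_a^{-1}T_{ab}(G)$. Hence
\begin{equation}\label{eq:ata}
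\omega_a\ge\sum_{n\in\Gamma_a\cap\Gamma_b}\dim T_{ab}(U^n)-\dim T_{ab}(G).
\end{equation}
Summed over $a$, the positive terms are the contribution to $\beta$ of the links of length two. Substituting \eqref{eq:atb}, \eqref{eq:mu} and \eqref{eq:ata} into \eqref{eq:summed} proves \eqref{eq:sharp}.
\end{proof}

\subsection{Proof of the Converse in Parts (a) and (b)}

Since $\dim G_k\le D_k$, Lemmas~\ref{lem:privacy} and~\ref{lem:count} give
\begin{equation}\label{eq:basic}
\sum_{k\in J}(h_k-1)r_k-\df(J)\ \ge\ \frac{\Eb[\Theta]}M\ \ge\ -\frac{\Eb[h_b\tau]}M\ \ge\ -\frac1{|J|}\sum_{k\in J}h_kr_k .
\end{equation}
The last step uses $\tau\le D_b-M$ and the fact that $b$ is uniform on $J$. If $\df(J)>0$, then $h_k\le|\Gamma(J)|<|J|$ for $k\in J$, so \eqref{eq:basic} implies
\begin{equation}\label{eq:weak}
\sum_{k\in J}h_kr_k\ge\df(J).
\end{equation}
Under the hypothesis of (b), Lemma~\ref{lem:privacy} and \eqref{eq:sharp} give $\Eb[\Theta]\ge0$, so
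\begin{equation}\label{eq:strong}
\sum_{k\in J}(h_k-1)r_k\ge\df(J).
\end{equation}
Both \eqref{eq:weak} and \eqref{eq:strong} are trivial when $\df(J)\le0$, which includes $|J|\le1$. The numbers $r_k$ do not depend on $J$, so we may use all sets $J$ at once.

Suppose that $0\le z_k\le1$ and $\eta\ge0$, and that $\sum_{k\in J}z_k\ge\df(J)-\eta$ for every $J$ on which all $z_k<1$. Then this holds for every $J$, because adding a function raises $\df(J)$ by at most one. In particular, $\sum_{k\in\cK_h}z_k\ge d_h-\eta$, and therefore
\begin{equation}\label{eq:layers}
\sum_k\frac{z_k}{\max(h_k-1,1)}=\sum_{h\ge2}\frac1{h(h-1)}\sum_{k\in\cK_h}z_k\ge\Delta^*-\eta .
\end{equation}
We apply this three times.
\begin{itemize}
\item For (b), take $z_k=\min(1,(h_k-1)r_k)$. By \eqref{eq:strong} we may take $\eta=0$, and \eqref{eq:layers} gives $\sum_kr_k\ge\Delta^*$.
\item For (a), take the same $z_k$. If $h_k\ge2$ and $z_k<1$, then $h_kr_k<2$. So \eqref{eq:basic} allows $\eta=2+\sum_{k:h_k=1}r_k$. The left side of \eqref{eq:layers} is at most $\sum_{k:h_k\ge2}r_k$, and hence $\sum_kr_k\ge\Delta^*-2$.
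\item Finally, take $z_k=\min(1,h_kr_k)$. By \eqref{eq:weak} we may take $\eta=0$. The left side of \eqref{eq:layers} is at most $2\sum_kr_k$, so $\sum_kr_k\ge\Delta^*/2$. \qed
\end{itemize}

\subsection{Proof of the Converse in Part (c)}

Let $\Gamma_a=\Gamma_{a'}=\{n\}$ with $a\ne a'$, and take $J=[1:K]$. Let $w$ be any of the $(K-2)!$ words of length $K$ from $a$ to $a'$, and suppose that the order is $w$. On the good event, $S_1=S_K=\F^M$, since server $n$ receives all queries for these two functions.

Apply Lemma~\ref{lem:closure} to $H=U^n+P$, for which $e(H)-e(U^n)=\sum_j(M-\dim S_j)$. By \eqref{eq:delta}, \eqref{eq:relations} and \eqref{eq:chain},
\[
0\le M-\sum_{j=1}^K\dim S_j+\sum_{j=1}^{K-1}\dim(S_j\cap S_{j+1})\le\dim T_w(U^n)-M .
\]
By privacy, $\Eb[\dim T_w(U^n)\mid\Sigma=\sigma]\ge M$ for every order $\sigma$ and every such $w$.

Now choose an order that starts with $a'$. In Lemma~\ref{lem:basis}, distinct words of length $K$ have disjoint bases. On the good event, it follows that $\sum_w\dim T_w(U^n)\le\tau\le D_{a'}-M$. Thus $r_{a'}\ge(K-2)!$. By symmetry, $r_a\ge(K-2)!$, and the other $r_k$ are nonnegative. \qed

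\section{Proofs of Theorem~\ref{thm:lossless} and Corollary~\ref{cor:tradeoff}}\label{sec:lossless}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
Every scheme for $\Gamma$ is also a scheme for full replication. By Theorem~\ref{thm:main}(b), $\Delta(\Gamma)\ge(K-N)^+/(N-1)$.

Suppose that $\cK_{N-1}$ is matchable. Then $d_h=0$ for $h<N$. Any $J\not\subseteq\cK_{N-1}$ has $|\Gamma(J)|=N$, so $d_N\le(K-N)^+$. Theorem~\ref{thm:main}(a) now gives $\Delta(\Gamma)\le(K-N)^+/(N-1)$.

Conversely, suppose that $\Delta(\Gamma)=(K-N)^+/(N-1)$. If $N=2$, then $2(K-2)!>K-2$ and Theorem~\ref{thm:main}(c) force $d_1=0$, as required. Let $N\ge3$. For any $\varepsilon>0$, there is an achievable pair with
\begin{equation}\label{eq:near}
(N-1)\sum_kr_k\le(K-N)^++\varepsilon .
\end{equation}
We claim that $\sum_{k\in\cK_{N-1}}r_k\le(N+1)\varepsilon$. This is immediate if $K\le N$.

If $K>N$, take $J=[1:K]$ and put $\alpha=\Eb[\tau]/M$. This number depends on the scheme and not on the placement. Regard the scheme as one for full replication. Then \eqref{eq:sharp} and Lemma~\ref{lem:privacy} give
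\[
(N-1)\sum_kr_k\ge K-N+(N-2)\alpha,
\]
so $\alpha\le\varepsilon$. Now regard it as a scheme for $\Gamma$. By \eqref{eq:basic}, $\sum_k(h_k-1)r_k\ge K-N-N\varepsilon$. Subtracting this from \eqref{eq:near} yields $\sum_k(N-h_k)r_k\le(N+1)\varepsilon$, which proves the claim.

By \eqref{eq:weak}, every $J\subseteq\cK_{N-1}$ has $\df(J)\le N(N+1)\varepsilon$. Since $\varepsilon$ is arbitrary, Hall's condition holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
By Theorem~\ref{thm:main}(c), placements with $d_1>0$ have capacity at most $K/(2(K-2)!)$, which tends to zero. If $t<2$, at least $(2-t)K$ functions have a single host, so $d_1>0$ for large $K$.

Let $t\ge2$. Give each function $\lfloor t\rfloor$ or $\lceil t\rceil$ hosts, with $\lfloor tK\rfloor$ copies in total. Then \eqref{eq:greedy} gives $\Delta^*\le\sum_k\phi(h_k)=K\phi(t)+O(1)$.

Conversely, let $d_1=0$ and $K>N$. At least $K-N$ functions lie outside $\cI$. Since $\phi$ is convex and decreasing, Theorem~\ref{thm:main}(a) and \eqref{eq:greedy} give
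\[
\Delta(\Gamma)\ge\sum_{k\notin\cI}\phi(h_k)-2\ge(K-N)\,\phi\Big(\frac{tK}{K-N}\Big)-2 .
\]
Hence the smallest value of $\Delta(\Gamma)/K$ tends to $\phi(t)$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We studied how the placement of public linear functions affects the cost of hiding their order. When no two functions have the same single host, a matching rule is within two queries per input of the optimum: evaluate the least replicated functions in the clear at distinct hosts, as far as possible, and mask the others. We also identified all placements that retain the capacity of full replication. Several questions remain.
\begin{itemize}
\item We have not determined the exact capacity of every placement. For the placement of Theorem~\ref{thm:decoy}, inequality \eqref{eq:basic} and the decoy scheme give $2/3\le\Delta(\Gamma)\le16/17$.
\item The supremum of $\Delta^*-\Delta(\Gamma)$ over placements with $d_1=0$ lies between $1/17$ and $2$. Its value would measure the largest possible gain over the matching rule.
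\item The closure of a server uses matrices that it does not host. If those matrices are kept secret from it, our schemes remain private, but our converse does not apply.
\end{itemize}

\end{document}
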